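\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{PB}{Problem}
\newtheorem{THM}{Theorem}
\newtheorem{LM}{Lemma}
\newtheorem{CO}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{The Exact Asymptotic Price of Damping Oscillations\\ in Accelerated Methods with Predetermined Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient correction damps the oscillations of a momentum method along stiff directions, but it may slow the method down. We determine the best possible trade-off between these two effects. We consider gradient methods with predetermined coefficients, arbitrary memory and steps of order $1/L$. The method must have convergence factor $\exp(-a\sqrt{\mu/L})$ on all $L$-smooth $\mu$-strongly convex functions, and factor $\exp(-b\sqrt{\mu'/L})$ on quadratics with curvature in $[\mu',L]$. Both guarantees concern all query points and must tolerate gradient errors, with normalized constants polynomial in $\mu'/\mu$. We prove that in the limit $\mu\ll\mu'\ll L$, positive exponents must satisfy $a<1$ and
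\[
b\leqslant\sqrt2\,\min\Big\{\frac12,\ \int_a^1\sqrt{\frac{t^2-a^2}{1-t^2}}\,dt\Big\}.
\]
Conversely, every pair satisfying the strict inequality is achieved by a periodic perturbation of the triple momentum method, provided that $\mu'/\mu$ is large and $L/\mu'$ is large depending on $\mu'/\mu$. Thus, in this class, the cost of damping oscillations at an accelerated rate cannot be eliminated, and its least value is given by an elliptic integral.
\end{abstract}

\section{Introduction}
Momentum reduces the cost of minimizing an $L$-smooth $\mu$-strongly convex function from order $L/\mu$ to order $\sqrt{L/\mu}$ gradient evaluations per digit \cite{Nes}. The best worst-case factor for the distance to the minimizer is $1-\sqrt{\mu/L}$ \cite{DT}, and the triple momentum method attains it \cite{TMM}. The continuous-time viewpoint \cite{SBC} explains a familiar side effect. Such methods behave like a damped oscillator whose friction, of order $\sqrt\mu$, is tuned to the flattest direction. A direction of curvature $\mu'\gg\mu$ is underdamped, and its oscillations decay at a rate of order $\sqrt\mu$ instead of $\sqrt{\mu'}$. This matters whenever the curvature near the minimizer is much larger than the global modulus, as often happens in regularized logistic regression. Adaptive restart \cite{OC} is the usual practical remedy.

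Another remedy is a friction that grows with the curvature. This is the role of Hessian-driven damping \cite{ACFR}, also known as gradient correction \cite{SDJS}. Li, Shi and Song \cite{LSS} study it through the perturbed ODE
\begin{equation}\label{ode}
\ddot X+2\sqrt\mu\,\dot X+(1+\Delta_1)\nabla f(X)+\Delta_2\nabla^2f(X)\dot X=0
\end{equation}
and its symplectic discretization, which has the form
\begin{equation}\label{three}
x_{i+1}=x_i+\beta(x_i-x_{i-1})-\alpha\nabla f(x_i)-\gamma\big(\nabla f(x_i)-\nabla f(x_{i-1})\big).
\end{equation}
They observe that $\Delta_2$ reduces oscillations but can slow convergence, and that $\Delta_1$ compensates at the expense of new oscillations. They ask how far the adverse effect can be mitigated or eliminated.

The family \eqref{three} is now well understood. Without correction it does not accelerate \cite{GTD}. The exact rate of Nesterov's tuning is found in \cite{PS}. Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} determine how much correction is needed and compute the leading rate constants. They also describe the trade-off between quadratic and worst-case rates for second-order slow dynamics when $\mu'=\mu$. In the same case $\mu'=\mu$, Van Scoy and Lessard \cite{VL} give a globally convergent tuning with local factor about $1-\sqrt{2\mu/L}$. All these results concern stationary methods of prescribed structure. However, the two perturbations in \eqref{ode} are only the simplest ways to feed past gradients back into the dynamics. To learn whether the adverse effect can be eliminated, one has to allow the others as well.

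\begin{PB}\label{pb}
Allow perturbations that are linear in the past gradients, with any memory and any dependence on time. How fast can the modes of curvature at least $\mu'\gg\mu$ be damped, if the method is to keep a fraction $a$ of the optimal worst-case rate?
\end{PB}

We solve Problem \ref{pb} in the limit $\mu\ll\mu'\ll L$, for methods with predetermined coefficients and steps of order $1/L$. The guarantees are required to be robust to gradient errors, in the sense of Section \ref{sec:model}. Write the damping factor per iteration as $\exp(-b\sqrt{\mu'/L})$, and define
\begin{equation}\label{E}
\cE(v)=\int_v^1\sqrt{\frac{t^2-v^2}{1-t^2}}\,dt=\mathrm E\big(\sqrt{1-v^2}\big)-v^2\,\mathrm K\big(\sqrt{1-v^2}\big),
\end{equation}
where $\mathrm K$ and $\mathrm E$ are the complete elliptic integrals. The function $\cE$ decreases from $\cE(0)=1$ to $\cE(1)=0$. The frontier is
\begin{equation}\label{frontier}
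b=\sqrt2\,\min\{1/2,\ \cE(a)\},\qquad 0<a<1.
\end{equation}
It is flat up to $a\approx0.647$, passes through $(0.8,\,0.42)$ approximately, and reaches $(1,0)$ with slope $-\pi/\sqrt2$.

Our contributions are as follows.
\begin{enumerate}
\item We prove that no method in this class passes the curve \eqref{frontier}. In particular, damping with exponent $b$ costs at least a fraction $\sqrt2\,b/\pi$ of the optimal worst-case rate. Moreover, any $a>0$ forces $b\leqslant1/\sqrt2$. This is half of the exponent obtained by tuning the method of \cite{VL} to $\mu'$ alone.
\item We construct methods that attain every point strictly below the curve, when $\mu'/\mu$ and then $L/\mu'$ are large enough. They are accelerated for the global and the local condition number at once. They know $\mu,\mu',L$, but use no function values and no tests. By contrast, no tuning of \eqref{three} has both properties.
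\end{enumerate}

Several of our tools have clear precedents. The certificate of Section \ref{sec:cert} is an instance of performance estimation duality \cite{DTe,THG}, and its matrices are the doubly hyperdominant multipliers of robust control \cite{WB,LRP}. The factor $1/2$ resembles the loss of rate caused by an internal model in online quadratic optimization \cite{WPUS,VB}. There the extra integrator is prescribed, while here global acceleration forces it. Elliptic integrals are classical in polynomial approximation on two intervals \cite{Akh}, and we use standard potential theory \cite{Ran,ST}.

\subsection*{Organization and notations}
Section \ref{sec:model} describes the methods and states the results. Section \ref{sec:lower} proves that the frontier cannot be passed, and Section \ref{sec:upper} constructs the algorithms. Section \ref{sec:end} concludes. A polynomial construction is deferred to Appendix \ref{app}.

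We write $\mathcal S_{\mu,L}$ for the $L$-smooth $\mu$-strongly convex functions on Euclidean spaces of any dimension, and $\mathcal Q_{\mu,L}$ for the quadratics among them. The minimizer is $x^*$, the imaginary unit is $\ii$, and $\one$ is the vector of ones. For $0<\mu<\mu'<L$ we set
\[
\kappa=L/\mu,\qquad\kappa'=L/\mu',\qquad\omega=\mu'/\mu .
\]

\section{Perturbed momentum methods for strongly convex functions}\label{sec:model}
A method is a strictly lower triangular real matrix $K=(K_{ij})_{i>j\geqslant0}$, which may depend on $\mu,\mu',L$. In the presence of gradient errors $e_j$, it generates
\begin{equation}\label{method}
x_i=x_0-\sum_{j<i}K_{ij}\big(\nabla f(x_j)+e_j\big).
\end{equation}
This covers \eqref{three} started from rest, explicit multistep and multistage discretizations of \eqref{ode}, time-dependent perturbations, averaging and scheduled restarts. The index $i$ counts gradient evaluations.

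Fix $a,b,m,\Gamma>0$, and put $\rho=e^{-a/\sqrt\kappa}$ and $\rho'=e^{-b/\sqrt{\kappa'}}$. We consider three requirements, the first two for all $x_0$ and all error sequences:
\begin{align}
\|x_i-x^*\|&\leqslant\omega^m\sqrt\kappa\,\Big(\rho^i\|x_0-x^*\|+\frac1L\sum_{j<i}\rho^{i-j}\|e_j\|\Big)&&\text{for all }f\in\mathcal S_{\mu,L},\tag{G}\label{G}\\
\|x_i-x^*\|&\leqslant\omega^m\sqrt{\kappa'}\,\Big(\rho'^{\,i}\|x_0-x^*\|+\frac1L\sum_{j<i}\rho'^{\,i-j}\|e_j\|\Big)&&\text{for all }f\in\mathcal Q_{\mu',L},\tag{L}\label{L}\\
|K_{ij}|&\leqslant\Gamma(i-j)/L&&\text{for all }i>j.\tag{S}\label{S}
\end{align}
The error terms make the guarantees uniform in time: an oscillation excited at any moment must die out at the stated rate. This is what a local rate requires, since the iterates reach the neighborhood of $x^*$ at an unknown time. The polynomial constant means that the damping takes effect within $O(\sqrt{\kappa'}\log\omega)$ iterations, long before the global time scale $\sqrt\kappa$. Condition \eqref{S} is the meaning of ``steps of order $1/L$''. It holds whenever every gradient enters every displacement $x_{i+1}-x_i$ with a coefficient of size at most $\Gamma/L$.

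\begin{THM}\label{lower}
Fix $a,b,m,\Gamma>0$. Suppose that methods satisfying \eqref{G}, \eqref{L} and \eqref{S} exist along a sequence of parameters with $\omega\to\infty$ and $\kappa'\to\infty$. Then
\[
a<1\qquad\text{and}\qquad b\leqslant\sqrt2\,\min\{1/2,\ \cE(a)\}.
\]
\end{THM}

\begin{THM}\label{upper}
Let $0<a<1$ and $0<b<\sqrt2\min\{1/2,\cE(a)\}$. There exist constants $m,\omega_0$ and a function $\kappa_0(\cdot)$ with the following property. If $\omega\geqslant\omega_0$ and $\kappa'\geqslant\kappa_0(\omega)$, then some method satisfies \eqref{G}, \eqref{L} and \eqref{S} with $\Gamma=5$. It is periodic and stores a bounded number of vectors.
\end{THM}

The quadratic guarantee carries over to smooth objectives near the minimizer.

\begin{CO}
Let $f\in\mathcal S_{\mu,L}$ be twice differentiable at $x^*$, with $\nabla^2f(x^*)\succeq\mu'I$. With exact gradients, the method of Theorem \ref{upper} satisfies $\limsup_i\|x_i-x^*\|^{1/i}\leqslant e^{-b/\sqrt{\kappa'}}$ from every initial point.
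\end{CO}
\begin{proof}
By \eqref{G}, $x_i\to x^*$. Regard the run as a run on the Taylor quadratic of $f$, with errors $\|e_j\|=o(\|x_j-x^*\|)$. Then \eqref{L} and the discrete Gronwall inequality give $\rho'^{-i}\|x_i-x^*\|=e^{o(i)}$.
\end{proof}

\begin{remark}
Constant perturbations are not enough. At curvature $\lambda$, the characteristic roots of \eqref{three} satisfy $z_1z_2=\beta-\gamma\lambda$ and $(1-z_1)(1-z_2)=\alpha\lambda$. Stability at $\mu$ and $L$ gives $\alpha,\gamma=O(1/L)$. Suppose that both roots at $\mu'$ have modulus at most $\rho'$, with $b>0$ fixed. Then at $\mu$ we have $|z_1z_2|\leqslant\rho'^2+O(1/\kappa')$, so one root is at distance at least of order $1/\sqrt{\kappa'}$ from $1$. The other root is therefore within $O(\sqrt{\kappa'}/\kappa)$ of $1$, which corresponds to $a=O(\omega^{-1/2})$.
\end{remark}

\section{Limits on acceleration via perturbations}\label{sec:lower}
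In this section we prove Theorem \ref{lower}. The idea is as follows. The response of a method to a gradient error is a polynomial in the curvature. If this polynomial is small at large curvature, then near curvature zero it behaves like a polynomial of smaller degree. We show that this smaller degree limits the worst-case progress on nonquadratic functions.

We take $L=1$ and $x^*=0$, and write $f=\frac\mu2\|\cdot\|^2+(1-\mu)h$. Then $h$ ranges over the convex $1$-smooth functions with $\nabla h(0)=0$.

\subsection{A certificate for an arbitrary method}\label{sec:cert}
An \emph{$n$-query system} has inputs $d=(d_1,\dots,d_p)$, queries $x_0,\dots,x_{n-1}$, answers $u_0,\dots,u_{n-1}$ and outputs $o=(o_1,\dots,o_p)$. Each $x_k$ is a fixed real linear combination of the inputs and of $u_0,\dots,u_{k-1}$. Each output is a fixed linear combination of the inputs and answers. The \emph{gain} is the supremum of $\|o\|/\|d\|$ over all runs with $u_k=\nabla h(x_k)$, for $h$ as above.

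Put $y_k=x_k-u_k$, and add a node $*$ with $u_*=y_*=0$. A \emph{circulation} is a family $F_{ij}\geqslant0$, indexed by pairs of distinct nodes, with $\sum_jF_{ij}=\sum_jF_{ji}$ for every $i$.

\begin{LM}\label{cert}
If the gain is less than $R$, then there is a circulation with all $F_{ij}>0$ such that
\begin{equation}\label{eq:cert}
|o|^2+\sum_{i,j}F_{ij}\,u_i(y_i-y_j)\leqslant R^2|d|^2\qquad\text{for all }d\in\mathbb R^p,\ u\in\mathbb R^n.
\end{equation}
\end{LM}
\begin{proof}
Consider vectors $d,u$ whose Gram matrix has trace one, and let
\[
\Lambda=R^2\|d\|^2-\|o\|^2-\sum F_{ij}\langle u_i,y_i-y_j\rangle.
\]
If the pairs $(y_i,u_i)$, including $(0,0)$, are not cyclically monotone, then a large multiple of a violated cycle makes $\Lambda>0$. Otherwise some closed convex function has subgradient $u_i$ at every $y_i$ \cite[Theorem 24.8]{Roc}. Its Moreau envelope $h$ satisfies $\nabla h(x_i)=u_i$ and $\nabla h(0)=0$. In this case $d\neq0$, since $d=0$ would force $u=0$. Hence $F=0$ makes $\Lambda>0$.

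The function $\Lambda$ is affine in $F$ and in the Gram matrix, and the latter ranges over a compact convex set. By the minimax theorem, a single $F$ makes $\Lambda$ uniformly positive. Adding a small constant to all $F_{ij}$ preserves this.
\end{proof}

We eliminate the nodes backwards in time. Let $F^{(n)}=F$ and $I_k=\{*,0,\dots,k-1\}$. For distinct $i,j\in I_k$ set
\[
F^{(k)}_{ij}=F^{(k+1)}_{ij}+\frac{F^{(k+1)}_{ik}F^{(k+1)}_{kj}}{D_k},\qquad D_k=\sum_{j\in I_k}F^{(k+1)}_{kj}=\sum_{i\in I_k}F^{(k+1)}_{ik}.
\]
Each $F^{(k)}$ is a circulation. Let $\cM_k(u,y)=\sum F^{(k)}_{ij}u_i(y_i-y_j)$. For any sequence $y$, define two averages of its past,
\[
y_k^+=\frac1{D_k}\sum_{j\in I_k}F^{(k+1)}_{kj}y_j,\qquad y_k^-=\frac1{D_k}\sum_{i\in I_k}F^{(k+1)}_{ik}y_i .
\]
Direct expansion, flow balance and Jensen's inequality give
\begin{gather}
\cM_{k+1}(u,y)=\cM_k(u,y)+D_k(u_k-u_k^-)(y_k-y_k^+),\label{schur}\\
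\cM_k(y,y)=\tfrac12\sum F^{(k)}_{ij}(y_i-y_j)^2\geqslant\tfrac12D_k(y_k^+-y_k^-)^2.\label{dirichlet}
\end{gather}
By \eqref{schur}, the matrix of $\cM_k$ is a Schur complement of the matrix of $\cM_{k+1}$. Choosing $u_j=u_j^-$ for all $j\geqslant k$ in \eqref{eq:cert}, we also obtain
\begin{equation}\label{trunc}
\cM_k(u,x-u)\leqslant R^2|d|^2\qquad\text{for all }k,\ d,\ u.
\end{equation}

\begin{LM}\label{growth}
Suppose that the gain is at most $R$. Let $P(\nu)$ be the determinant of the map $d\mapsto o$ obtained by setting $u_k=\nu x_k$. Then, for every $\theta\in\mathbb C$,
\[
\big|P\big(\sin^2\tfrac\theta2\big)\big|\leqslant R^p\exp\Big(n\,|\Im\theta|\,\big(2^{-1/2}+|\theta|^{1/2}\big)\Big).
\]
\end{LM}
\begin{proof}
We may assume that the gain is less than $R$. The function $P$ is a real polynomial with $|P|\leqslant R^p$ on $[0,1]$. We first bound it on the negative axis. Fix $\nu>0$ and set $u=-\nu x$, so that $u=-\tau y$ with $\tau=\nu/(1+\nu)$. Then
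\[
E_k=R^2|d|^2-\cM_k(u,y)=R^2|d|^2+\tau\cM_k(y,y)
\]
is a positive definite quadratic form in $d$. Put
\[
s=\sqrt{D_k}\,(u_k^--u_k),\qquad \xi=\sqrt{D_k}\,(x_k-y_k^+-u_k^-),\qquad \eta=\sqrt{D_k}\,(y_k^+-y_k^-).
\]
By \eqref{schur}, $E_{k+1}=E_k+s\xi+s^2$. By \eqref{trunc}, this expression stays nonnegative when $u_k$, and hence $s$, is varied freely. Since $\xi$ does not depend on $u_k$, we get $\xi^2\leqslant4E_k$. By \eqref{dirichlet}, $\tau\eta^2\leqslant2E_k$.

The relation $u=-\tau y$ gives $s=\tau(\xi+s+\eta)$, that is, $s=\nu(\xi+\eta)$. Therefore
\[
E_{k+1}\leqslant\big(\sqrt{E_k}+|s|\big)^2\leqslant g^2E_k,\qquad g=1+2\nu+\sqrt{2\nu(1+\nu)}.
\]
Moreover, $E_{k+1}=E_k$ on the subspace $s=0$, which has codimension at most one. So at most one eigenvalue of $E_{k+1}$ relative to $E_k$ exceeds $1$, and $\det E_{k+1}\leqslant g^2\det E_k$. Since $|o|^2\leqslant E_n$ by \eqref{eq:cert}, we conclude that $|P(-\nu)|\leqslant R^pg^n$.

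Write $\nu=\sinh^2(t/2)$ with $t>0$, so that $g=\cosh t+2^{-1/2}\sinh t$. The derivative of $\log g$ in $t$ starts at $2^{-1/2}$ and stays in $[2^{-1/2},1]$. The second derivative is at most $1/2$. Thus
\[
\log g-t/\sqrt2\leqslant\min\{t^2/4,\ 0.3\,t\}\leqslant0.28\,t^{3/2}.
\]
In the first quadrant, consider the subharmonic function
\[
\log\frac{|P(\sin^2\frac\theta2)|}{R^p}-\frac{n}{\sqrt2}\Im\theta-\frac n2\Im\big(\theta^{3/2}\big).
\]
It is nonpositive on both axes and at most $O(1+|\theta|)$ inside. By the Phragm\'en--Lindel\"of principle it is nonpositive. Finally, $\Im(\theta^{3/2})\leqslant\frac32|\theta|^{1/2}\Im\theta$ in this quadrant, and the other quadrants follow by symmetry.
\end{proof}

\subsection{Two estimates from complex analysis}
From now on, all limits are taken along the sequence in Theorem \ref{lower}. Put $T=\kappa'^{1/4}$. For $0\leqslant v<1$ define
\[
U_v(z)=\Im\int_0^z\Big(\frac{t^2-v^2}{t^2-1}\Big)^{1/2}dt\quad(\Im z\geqslant0),\qquad U_v(\bar z)=U_v(z),
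\]
where the root tends to $1$ at infinity. This continuous function equals $0$ on $[-v,v]$ and $-\cE(v)$ on $\pm[1,\infty)$. It is harmonic elsewhere, and $|\Im z|-U_v(z)$ is bounded. If $v>0$, then $U_v(z)=(v+o(1))|\Im z|$ as $z\to0$. If $v=0$, then $U_0(z)=\Re\sqrt{1-z^2}-1$ is harmonic at $0$ as well.

\begin{LM}\label{twolevel}
Fix $v\in[0,1)$ and $c>0$. Let $\sigma\geqslant0$, and let $\Phi$ be an entire function such that
\begin{enumerate}
\item[(i)] $|\Phi(z)|\leqslant\kappa^ce^{\sigma(|\Im z|+1)}$ for $|z|\leqslant2T$;
\item[(ii)] $|\Phi(z)|\leqslant\omega^c$ for real $z$ with $|z|<v$;
\item[(iii)] $|\Phi(z)|\leqslant\omega^cz^2e^{-\sigma\cE(v)}$ for real $z$ with $1\leqslant|z|\leqslant2T$.
\end{enumerate}
Then, for large $\omega$ and $\kappa'$, we have $|\Phi(z)|\leqslant\omega^{c+1}e^{\sigma(U_v(z)+o(1))}$ on $|z|\leqslant1$, uniformly in $\Phi,\sigma,z$.
\end{LM}
\begin{proof}
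Let $s=\sqrt{1-z^2}$ with $\Re s\geqslant0$. Consider the region $|s|<T$, slit along $\pm[1,\infty)$ and, if $v>0$, along $[-v,v]$. The function
\[
V=\log|\Phi|-c\log\omega-2\log|1+s|-\sigma U_v
\]
is subharmonic there. It is nonpositive on the slits, and at most $O(\log\kappa+\sigma)$ where $|s|=T$. The nonnegative harmonic function $\frac2\pi\arg\frac{T+\ii s}{T-\ii s}$ equals $1$ where $|s|=T$, and is $O(1/T)$ for $|z|\leqslant1$. By the maximum principle, $V\leqslant O((\log\kappa'+\log\omega+\sigma)/T)$ for $|z|\leqslant1$. This gives the claim.
\end{proof}

The next lemma localizes Bernstein's inequality \cite[Chapter 11]{Boas}, which says that an entire function bounded by $e^{\sigma|\Im z|}$ has derivative at most $\sigma$ in modulus at $0$.

\begin{LM}\label{bernstein}
Fix $0<v'<v''$ and $r>0$. There are $\varepsilon,\ell_0>0$ with the following property. If $\ell\geqslant\ell_0$, $\Phi$ is entire, $|\Phi|\leqslant1$ on $\mathbb R$, and $|\Phi(z)|\leqslant e^{\ell(v'|\Im z|+\varepsilon)}$ for $|z|\leqslant r$, then $|\Phi'(0)|\leqslant v''\ell$.
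\end{LM}
\begin{proof}
In each half-disc, the maximum principle bounds $\log|\Phi|-\ell v'|\Im z|$ by $\varepsilon\ell\,\frac2\pi|\arg\frac{r+z}{r-z}|$. For $|z|\leqslant r/2$ this is at most $2\varepsilon\ell|\Im z|/r$. Choose $\varepsilon$ with $v'+2\varepsilon/r<v''$. Suppose that the claim fails for arbitrarily large $\ell$. By Montel's theorem, a subsequence of the functions $\Phi(z/\ell)$ then converges to an entire function that violates Bernstein's inequality.
\end{proof}

To apply these lemmas, we parametrize the curvature by
\[
\lambda_z=\mu+(1-\mu)\sin^2(\theta_1z/2),
\]
where $\theta_1\in(0,\pi)$ is defined by $\lambda_1=\mu'$. Then $\theta_1\sim2\sqrt{\mu'}$ and $T\theta_1\to0$. Set
\[
q=b/\sqrt2,\qquad n=\lceil\omega^{1/4}\sqrt{\kappa'}\rceil,\qquad\ell=n\theta_1/\sqrt2 .
\]
Thus $n\sqrt\mu\to0$, $\ell/\log\omega\to\infty$ and $\rho'^{\,n}=e^{-(q+o(1))\ell}$. Finally, let $G(\lambda)=(I+\lambda K)^{-1}K$. On the function $\lambda x^2/2$, the response of $x_i$ to the error $e_j=1$ is $-G_{ij}(\lambda)$.

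\subsection{The elliptic bound}
We show that $a\leqslant v$ whenever $0<v<1$ and $\cE(v)<q$. Since $\cE$ is continuous and decreases to $0$, this gives $a<1$ and $q\leqslant\cE(a)$. Fix $v<v'<v''$.

\paragraph{Step 1: the responses have reduced effective degree.}
Choose $\delta>0$ and $r\in(0,1]$ such that $(1+\delta)\cE(v)<q$ and $(1+\delta)U_v(z)\leqslant v'|\Im z|$ for $|z|\leqslant r$. With $x_0=0$, the map $e_j\mapsto x_i$ is an $(i-j)$-query system. By \eqref{G}, its gain is at most $\omega^m\sqrt\kappa$.

Apply Lemma \ref{twolevel} to $\sqrt\mu\,G_{ij}(\lambda_z)$ with $\sigma=(1+\delta)\ell(i-j)/n$. Its three hypotheses follow from Lemma \ref{growth}, \eqref{G} and \eqref{L}, respectively. We obtain, uniformly,
\begin{equation}\label{effective}
\sqrt\mu\,|G_{ij}(\lambda_z)|\leqslant e^{\ell(v'|\Im z|+o(1))}\qquad(0<i-j\leqslant n,\ |z|\leqslant r).
\end{equation}

\paragraph{Step 2: the certificate on a window.}
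Let $N$ be a multiple of $n$. Apply Lemma \ref{cert} to the error-free system $x_0\mapsto x_N$, with $R=2\omega^m\sqrt\kappa\,\rho^N$. Its queries are
\[
x=(I+\mu K)^{-1}\one\,x_0-Hu,\qquad H=(1-\mu)G(\mu).
\]
Put $\nu_0=\mu/(1-\mu)$. The method stays at rest when all gradients of $f$ vanish. Hence $x=\one$, $u=-\nu_0\one$, $y=(1+\nu_0)\one$ solves the system, with output $1$. Define
\[
E_k=R^2+\nu_0(1+\nu_0)\cM_k(\one,\one).
\]
Then $E_0=R^2$, and \eqref{eq:cert} gives $E_N\geqslant1$. We bound the growth of $E_k$ across a window $W=\{j,\dots,k-1\}$ with $k=j+n$.

Let $M$ be the matrix of $\cM_k$, and let a subscript $W$ denote restriction to $W$. The off-diagonal entries of $M$ are negative. Its row sums are $F^{(k)}_{i*}>0$ and its column sums are $F^{(k)}_{*i}>0$. Hence $M_W^{-1}$ has nonnegative entries. Define
\[
w=(M^{\mathsf T}\one)_W,\qquad\alpha=(1+\nu_0)M_W^{-1}(M\one)_W,\qquad\beta=M_W^{-\mathsf T}w .
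\]
Since $0\leqslant(M\one)_W\leqslant M_W\one$, the entries of $\alpha$ lie in $[0,1+\nu_0]$. Likewise, those of $\beta$ lie in $[0,1]$. The Schur complement formula and the sum of all entries of $M$ give
\begin{equation}\label{increment}
E_k-E_j=\nu_0\,w^{\mathsf T}\alpha\geqslant0,\qquad w^{\mathsf T}\one\leqslant E_k/\nu_0 .
\end{equation}

Now add a vector $\tilde u$, supported on $W$, to the answers of the rest solution. On $W$, the vector $y$ changes by $\tilde y=-(I+H_W)\tilde u$. Expanding \eqref{trunc} and using \eqref{increment}, we find
\[
(\tilde u-\nu_0\beta)^{\mathsf T}M_W(\tilde y+\alpha)\leqslant E_j.
\]
Put $\alpha'=\alpha-\nu_0(I+H_W)\beta$. The last inequality says that
\begin{equation}\label{window}
u'^{\mathsf T}M_W(x'-u')\leqslant E_j\qquad\text{for all }u'\in\mathbb R^W,\text{ where }x'=\alpha'-H_Wu'.
\end{equation}
By \eqref{S} and $\mu n^2\to0$, we have $\|H_W\|_{\infty\to\infty}=O(n^2)$. Therefore
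\begin{equation}\label{alphas}
\|\alpha'-\alpha\|_\infty=O(\mu n^2).
\end{equation}

\paragraph{Step 3: Bernstein's inequality.}
In \eqref{window}, choose $u'=\nu x'$ with $\nu=\sin^2(\theta_1z/2)$. Then
\[
x'=x'(z)=(I+\nu H_W)^{-1}\alpha'=\big(I-(\lambda_z-\mu)G(\lambda_z)_W\big)\alpha'.
\]
Consider the entire function
\[
\Phi(z)=\sqrt{\nu_0/8}\ \sin(\theta_1z)\ w^{\mathsf T}x'(z)/E_k .
\]
For real $z$, \eqref{window} reads $\frac14\sin^2(\theta_1z)\,x'^{\mathsf T}M_Wx'\leqslant E_j$. The identity in \eqref{dirichlet} gives $x'^{\mathsf T}M_Wx'\geqslant\frac12\sum_iw_ix_i'^2$. By the Cauchy--Schwarz inequality and \eqref{increment}, it follows that $|\Phi|\leqslant1$ on $\mathbb R$.

For $|z|\leqslant r$, we have $\lambda_z-\mu=O(\mu')$ and $|\Phi(z)|=O(\sqrt\omega)\|x'(z)\|_\infty$. Since $n\mu'/\sqrt\mu=O(\omega^{3/4})$, \eqref{effective} yields $|\Phi(z)|\leqslant e^{\ell(v'|\Im z|+o(1))}$. Lemma \ref{bernstein} now gives $|\Phi'(0)|\leqslant v''n\theta_1/\sqrt2$, and therefore
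\[
\nu_0\,w^{\mathsf T}\alpha'\leqslant2v''n\sqrt{\nu_0}\,E_k .
\]
With \eqref{increment} and \eqref{alphas}, we obtain $E_k-E_j\leqslant(2v''+o(1))\,n\sqrt\mu\,E_k$, uniformly in $N$ and in the window. Multiplying over the $N/n$ windows gives
\[
1\leqslant E_N\leqslant4\omega^{2m}\kappa\,\exp\big(2N\sqrt\mu\,(v''-a+o(1))\big).
\]
Let $N\to\infty$ for each method, then pass to the limit along the sequence, and finally let $v''\downarrow v$. This proves $a\leqslant v$.

\subsection{The bound $b\leqslant1/\sqrt2$}
A momentum method has to damp both a position and a velocity. We show that if $q>1/2$, it must forget its velocity even when the curvature is zero.

Suppose that $q>1/2$, and choose $\delta\in(0,1)$ with $(1+\delta)^3<2q$. Choose $j_0$ with $\sqrt{\kappa'}\rho'^{\,j_0}\leqslant1$, and fix $j\geqslant j_0$. The errors $e_k=-\nabla f(x_0)$ for $k<j$ keep the method at rest until time $j$. Let $p_i(\lambda)x_0$ be the resulting iterate on $\lambda x^2/2$. By \eqref{L}, for $i>j$ and real $z$ with $1\leqslant|z|\leqslant2T$,
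\begin{equation}\label{pG}
|p_i(\lambda_z)|=O\big(\omega^mz^2\rho'^{\,i-j}\big),\qquad\sqrt\mu\,|G_{ij}(\lambda_z)|\leqslant\omega^m\rho'^{\,i-j}.
\end{equation}

Let $i=j+tn$ with an integer $t\geqslant1/\delta$, and let $i\leqslant i'\leqslant i+n$. With the above errors before time $j$, the map $(x_0,e_j)\mapsto(x_i,x_{i'})$ is a system with at most $(t+1)n$ queries. By \eqref{G}, its gain is $\kappa^{O(1)}$. Put $\sigma=(1+\delta)(t+1)\ell$ and
\[
\Phi(z)=e^{\delta\sigma}\sqrt\mu\,\big(p_iG_{i'j}-p_{i'}G_{ij}\big)(\lambda_z).
\]
We apply Lemma \ref{twolevel} with $v=0$. Hypothesis (i) follows from Lemma \ref{growth} with $p=2$, and (ii) is empty. Hypothesis (iii) follows from \eqref{pG}, because $(1+\delta)\sigma\leqslant(1+\delta)^3t\ell$.

The equation $\lambda_z=0$ has a solution $z=o(1)$. There $p_i=p_{i'}=1$, $G=K$ and $U_0=o(1)$. Thus
\[
\sqrt\mu\,|K_{i'j}-K_{ij}|\leqslant\omega^{O(1)}e^{-\delta t\ell/2}.
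\]
Sum over $t$, and use \eqref{S} for lags up to $\lceil1/\delta\rceil n$. We get
\[
\bar K:=\sup_{i>j\geqslant j_0}|K_{ij}|=o(\mu^{-1/2}).
\]

Now take $j=j_0$. By induction, $|p_i(\lambda)|\leqslant(1+2\mu\bar K)^i$ on the disc $|\lambda|\leqslant2\mu$. By \eqref{G}, $|p_i|\leqslant C\rho^i$ on $[\mu,2\mu]$, with $C$ independent of $i$. The harmonic measure of this segment in the slit disc, seen from $0$, is an absolute constant $c_0>0$. Since $p_i(0)=1$, the two-constants theorem gives
\[
0\leqslant c_0(\log C-ai\sqrt\mu)+2\mu\bar Ki.
\]
Letting $i\to\infty$, we find $a\leqslant2\sqrt\mu\,\bar K/c_0=o(1)$, a contradiction. Theorem \ref{lower} is proved. \qed

\section{Optimization algorithms obtained by perturbing triple momentum}\label{sec:upper}
In this section we prove Theorem \ref{upper}. The algorithm runs the triple momentum method for a while, and then returns to an average of the states that it visited after a fraction $v$ of the run. By convexity, this keeps a fraction $v$ of the worst-case progress. The whole run is also used to compute two very small perturbations of the velocity. They are negligible in the worst case, but on stiff quadratics they make the iteration almost nilpotent.

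Choose $v,q$ with $a<v<1$ and $b/\sqrt2<q<\min\{1/2,\cE(v)\}$, and a small $\varepsilon>0$. After rescaling $f$ and renaming $\mu$, we may assume that
\[
f\in\mathcal S_{(1+\varepsilon)\mu,\,1-\varepsilon},\qquad x^*=0,\qquad f(0)=0.
\]
Measuring the exponents against $\sqrt\mu$ and $\sqrt{\mu'}$ in this normalization changes them by factors $1+O(\varepsilon)$. Constants below may depend on $\varepsilon$ and on the other fixed parameters, but not on $\mu$ or $\mu'$.

\subsection{The unperturbed step}
Let $s=\sqrt\mu$ and $\nu_0=\mu/(1-\mu)$. The triple momentum step acts on a state $X=(y,z)$ by
\begin{equation}\label{tm}
x=\frac{(1-s)y+2sz}{1+s},\qquad y^+=x-\nabla f(x),\qquad z^+=(1-s)z+sx-\frac1s\nabla f(x).
\end{equation}
We use its known Lyapunov function \cite{TMM,AST}, written as a convex function of the state. With $^\star$ denoting convex conjugation, let
\[
\Psi=\big(f^\star-\tfrac12\|\cdot\|^2\big)^\star-\tfrac{\nu_0}2\|\cdot\|^2,\qquad\cV(y,z)=\Psi(y)+\nu_0\|z\|^2 .
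\]
The function $\Psi$ is $\varepsilon\mu$-strongly convex and $\varepsilon^{-1}$-smooth, with minimum $\Psi(0)=0$. Therefore
\begin{equation}\label{Vprop}
\mu(\|y\|^2+\|z\|^2)=O(\cV),\qquad\big|\sqrt{\cV(X)}-\sqrt{\cV(X')}\big|=O\big(\|y-y'\|+s\|z-z'\|\big).
\end{equation}

\begin{LM}\label{base}
The step \eqref{tm} satisfies $\cV(X^+)\leqslant(1-s)^2\cV(X)$. Moreover, let $\omega$ be large and $f=\lambda x^2/2$ with $\lambda\geqslant\mu'$. In the norm $\sqrt\cV$, the matrix $B$ of the step satisfies
\[
\Big\|\frac1N\sum_{t<N}B^t\Big\|\leqslant\frac{C_\varepsilon}{N\sqrt\lambda},
\]
where $C_\varepsilon$ depends only on $\varepsilon$.
\end{LM}
\begin{proof}
Let $u=\nabla\Psi(y^+)=\nabla f(x)-\nu_0y^+$. Then
\[
z^+=(1-s)z-\frac{1-\mu}su,\qquad2s(1-s)z=y^++(1-\mu)u-(1-s)^2y .
\]
It follows that
\[
\nu_0\|z^+\|^2=\nu_0(1-s)^2\|z\|^2-\langle u,\,y^+-(1-s)^2y\rangle.
\]
By convexity, the inner product is at least $\Psi(y^+)-(1-s)^2\Psi(y)$. This proves the first claim.

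On the quadratic, $\cV$ is comparable to $\lambda y^2+\mu z^2$. In the coordinates $(\sqrt\lambda\,y,\,sz)$,
\[
B-I=\sqrt\lambda\begin{pmatrix}-\sqrt\lambda&2(1-\lambda)\\-1&-2\sqrt\lambda\end{pmatrix}+O(s).
\]
The displayed matrix is bounded and has determinant $2$, and $s\leqslant\sqrt{\lambda/\omega}$. Hence $\|(I-B)^{-1}\|=O(\lambda^{-1/2})$. Now use $\sum_{t<N}B^t=(I-B^N)(I-B)^{-1}$ and $\|B\|\leqslant1$.
\end{proof}

For a small $\delta>0$, put
\[
t_0=\frac{\delta}{\sqrt{2\omega-9/4}},\qquad N_0=\lceil t_0/s\rceil,\qquad\zeta_0=e^{3t_0/2}.
\]
We call $N_0$ consecutive steps a \emph{flight}, and we call $p=2z-y/2$ the \emph{momentum}.

Take $f=\lambda x^2/2$, and let $\mu\to0$ with $\omega$ fixed and $\lambda/\mu\geqslant\omega$ bounded. Up to $O(s^2)$, the step \eqref{tm} is Euler's method with time step $s$ for
\[
\dot y=-\tfrac32y+p,\qquad\dot p=-\tfrac32p-k^2y,\qquad k=\sqrt{2\lambda/\mu-9/4}.
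\]
In the complex coordinate $\xi=ky-\ii p$, a flight therefore converges, uniformly, to the map
\begin{equation}\label{flight}
\xi\mapsto(\zeta/\zeta_0)\,\xi,\qquad\zeta=e^{\ii\theta},\qquad\theta=kt_0 .
\end{equation}
The condition $\lambda\geqslant\mu'$ is equivalent to $\theta\geqslant\delta$. Also, $\mu|\xi|^2$ is comparable to $\cV$.

\subsection{The perturbed algorithm}
The coefficients come from the following lemma, which is proved in Appendix \ref{app}.

\begin{LM}\label{poly}
Let $\delta>0$ be small enough. For all large $\omega$ there are an integer $n\asymp\log\omega$ and real polynomials $w,\psi,\chi$ of degree at most $n$ such that:
\begin{enumerate}
\item[(i)] $w$ has nonnegative coefficients, $w(0)=0$, $w(1)=1$ and $w'(1)=\lfloor vn\rfloor$;
\item[(ii)] $\psi$ and $\chi$ vanish at $1$, $-1$ and $\zeta_0$, and are $O(\omega^{-3})$ on the unit circle;
\item[(iii)] at $\zeta=e^{\ii\theta}$ with $\delta\leqslant\theta\leqslant\pi$,
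\[
|\Re(w+\psi)|\leqslant3e^{-q\delta n},\qquad\big||w+\psi|^2-|\chi|^2\big|\leqslant e^{-2q\delta n}.
\]
\end{enumerate}
\end{LM}

By (ii), the functions
\[
A=\frac{2\zeta(\psi+\chi)}{\zeta^2-1},\qquad\tilde A=\psi-\chi-\frac{\zeta^2+1}{2\zeta}A
\]
are polynomials of degree at most $n$ that vanish at $\zeta_0$. Denote coefficients of polynomials by subscripts, and set
\[
\alpha_j=\frac{w_{j+1}\zeta_0^{j+1}}{w(\zeta_0)},\qquad\gamma_j=\frac{A_j\zeta_0^{j+1}}{w(\zeta_0)},\qquad\tilde\gamma_j=\frac{\tilde A_j\zeta_0^{j}}{w(\zeta_0)}\qquad(0\leqslant j\leqslant n).
\]
Since $n\asymp\log\omega$ and $nt_0\to0$, these numbers satisfy
\begin{equation}\label{coef}
\alpha_j\geqslant0,\qquad\sum\alpha_j=1,\qquad\sum\gamma_j=\sum\tilde\gamma_j=0,\qquad\sum(|\gamma_j|+|\tilde\gamma_j|)=O(\omega^{-2}).
\end{equation}
Fix an integer $r_0\geqslant2C_\varepsilon$, depending only on $\varepsilon$, and a large integer $J$. The method starts from $y=z=x_0$ and repeats the cycle in Algorithm \ref{alg}.

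\begin{algorithm}[h]
\caption{One cycle of the perturbed triple momentum method}\label{alg}
\begin{algorithmic}[1]
\For{$J$ rounds}
\State From the current state $X_0$, run $n$ flights, reaching $X_1,\dots,X_n$. Let $p_j$ be the momentum of $X_j$.
\State Set $(y,z)\gets\sum_j\alpha_jX_j$, and then $z\gets z+\frac12\sum_j\gamma_jp_j$.
\State Run one flight, and then set $z\gets z+\frac12\sum_j\tilde\gamma_jp_j$.
\EndFor
\For{$\lceil\delta nJ\rceil$ smoothing passes}
\State Run $r_0N_0$ steps. Replace the state by the mean of the states at which these steps began.
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{coef}, all operations commute with translations, so the method has the form \eqref{method}. All sums can be accumulated during the run, using a bounded number of vectors.

\begin{proof}[Proof of Theorem \ref{upper}]
In this proof, $o(1)$ refers to $\mu\to0$ followed by $\omega\to\infty$. A cycle uses
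\[
N_c=(1+r_0\delta+o(1))\,JnN_0
\]
gradient evaluations. Also, $N_0\sqrt\mu\sim t_0$ and $N_0\sqrt{2\mu'}\sim\delta$. We first assume that there are no gradient errors.

\emph{Global contraction.} By Lemma \ref{base}, a flight multiplies $\sqrt\cV$ by at most $e^{-t_0}$. By Jensen's inequality, \eqref{Vprop} and \eqref{coef}, a round multiplies it by at most
\[
\Big(\sum_j\alpha_je^{-2(j+1)t_0}\Big)^{1/2}+O(\omega^{-2})=\Big(\frac{w(e^{-t_0/2})}{w(e^{3t_0/2})}\Big)^{1/2}+O(\omega^{-2})=1-(v+o(1))nt_0 .
\]
A smoothing pass does not increase $\cV$. So a cycle multiplies $\sqrt\cV$ by at most $e^{-a_1\sqrt\mu N_c}$, where
\[
a_1=\frac{v}{1+r_0\delta}+o(1).
\]

\emph{Local contraction.} By diagonalization, it suffices to treat $f=\lambda x^2/2$ with $\theta\geqslant\delta$. Suppose first that $\theta\leqslant\pi$. By \eqref{flight}, a round converges uniformly, as $\mu\to0$, to the real-linear map
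\[
\Pi\xi=\frac{w\xi+\ii\zeta\Im(A\xi)+\ii\Im(\tilde A\xi)}{w(\zeta_0)}=\frac{(w+\psi)\xi+\overline{\chi\xi}}{w(\zeta_0)},
\]
where the polynomials in the numerators are evaluated at $\zeta$. To check the second equality, compare real and imaginary parts, using $\ii A\sin\theta=\psi+\chi$ and $A\cos\theta+\tilde A=\psi-\chi$.

The last numerator has trace $2\Re(w+\psi)$, determinant $|w+\psi|^2-|\chi|^2$ and norm at most $2$. Also $w(\zeta_0)\geqslant1$. By Lemma \ref{poly}(iii), the eigenvalues of $\Pi$ have modulus at most $7e^{-q\delta n}$. Schur triangularization then gives
\[
\|\Pi^J\|=O\big(e^{-q\delta n(J-1)}\big).
\]
For fixed $\omega$ and small enough $\mu$, the same bound holds for the $J$ actual rounds. The smoothing passes do not spoil it.

Suppose next that $\theta>\pi$. Then $N_0\sqrt\lambda\geqslant2$. By Lemma \ref{base}, each smoothing pass multiplies $\sqrt\cV$ by at most $1/4$, and the rounds do not increase it. So the cycle contracts by at least $e^{-\delta nJ}$. In both cases, a cycle multiplies $\sqrt\cV$ by at most $e^{-b_1\sqrt{\mu'}N_c}$, where
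\[
b_1=\frac{\sqrt2\,q\,(1-1/J)}{1+r_0\delta}+o(1).
\]
Choose $\varepsilon$, and then $\delta$ and $1/J$, small enough. Then the two exponents exceed $a$ and $b$ in the original normalization.

\emph{Errors and constants.} An error $e_j$ changes $y$ by $-e_j$ and $z$ by $-e_j/s$. By \eqref{Vprop}, it changes $\sqrt\cV$ by $O(\|e_j\|)$. By Jensen's and Minkowski's inequalities, the above bounds for a cycle remain valid with the extra term $O(\sum\|e_j\|)$, summed over the cycle. Inside a cycle, $\sqrt\cV$ is at most a constant times the sum of its initial value and the norms of the errors so far.

Initially $\sqrt\cV=O(\|x_0\|)$, and every query satisfies $\|x\|=O(\sqrt{\cV/\mu})$. Iterating over cycles gives \eqref{G} with a bounded constant in place of $\omega^m$. It gives \eqref{L} with the constant $O(\sqrt\omega\,\rho'^{-2N_c})$. This is $\omega^{O(1)}$, because $N_c\sqrt{\mu'}=O(\log\omega)$.

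\emph{The step bound.} The number $-K_{ij}$ is the response of $x_i$ to $e_j=1$ when $f\equiv0$ and $x_0=0$. Put $Z=s(z-y)$. The error changes each of $y$ and $Z$ by at most $1$. Every later step moves $y$ to $x=y+2Z/(1+s)$, and multiplies $Z$ by $(1-s)^2/(1+s)$.

Because $\sum\gamma_j=\sum\tilde\gamma_j=0$, the two perturbations involve only the values of $Z$ and $s$ times the displacements of $y$ within the round. Hence they change $Z$ by $O(\omega^{-2})$ times its largest modulus in the round. As in the global estimate, every later round then contracts $|Z|$. Thus $|Z|\leqslant2$ at all times. Averaging does not increase the running maximum of $|y|$, so $|K_{ij}|\leqslant1+4(i-j)$. This gives \eqref{S} with $\Gamma=5$.
\end{proof}

\section{Conclusion}\label{sec:end}
We have determined how much worst-case speed must be given up in order to damp the stiff modes of an accelerated method. For methods with predetermined coefficients that satisfy \eqref{G}, \eqref{L} and \eqref{S}, and in the limit $\mu\ll\mu'\ll L$, the answer is the curve \eqref{frontier}. Perturbations with memory can do what a constant gradient correction cannot, since they give acceleration at two curvature scales at once. They cannot do it for free.

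Several questions remain. We do not know whether the points of the curve itself are attained, nor the frontier at a fixed ratio $\mu'/\mu$. Our construction needs $L/\mu'$ to be large depending on $\mu'/\mu$, whereas Theorem \ref{lower} does not. The algorithm is designed to prove sharpness, and we make no claim about its performance at moderate condition numbers. Adaptive and randomized methods are outside the scope of both theorems.

\appendix
\section{Construction of the polynomials in Lemma \ref{poly}}\label{app}
We identify cosine polynomials in $\theta$ with polynomials in $c=\cos\theta$, and write $\zeta=e^{\ii\theta}$. The interval $\delta\leqslant\theta\leqslant\pi$ is called the \emph{band}.

\paragraph{Step 1: a potential.}
Choose $v<v_2<v_1<1$ with $\cE(v_1)>q$. Put $c_1=\cos(v_1\delta)$ and $c_2=\cos\delta$. For $\Im\theta\geqslant0$, let
\[
U=\Im\int_0^\theta\Big(\frac{\cos t-c_1}{\cos t-c_2}\Big)^{1/2}dt=\Re\int_1^c\Big(\frac{t-c_1}{(t-c_2)(t^2-1)}\Big)^{1/2}dt,
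\]
where the first root tends to $1$ at $\ii\infty$. The second integrand is the Cauchy transform of a probability measure on $[-1,c_2]\cup[c_1,1]$. Hence $U$ is a constant plus the integral of $\log|c-t|$ against this measure.

The function $U$ is continuous, nonpositive for real $\theta$, and zero for $|\theta|\leqslant v_1\delta$. On the band it is constant, with value $-\delta(\cE(v_1)+o(1))$ as $\delta\to0$. Fix $\delta<\pi/2$ so small that this value is less than $-q\delta$.

On the imaginary axis, the first integrand is at least $\sin(v_1\delta/2)/\sin(\delta/2)\geqslant v_1$. Therefore, for small $r\in(0,v_1\delta)$,
\[
U\geqslant v_2y\qquad\text{at }\theta=r+\ii y,\quad y\geqslant0.
\]
Fix such an $r$ and a number $\epsilon\in(0,v)$, both so small that $3r<\delta$, $v+2\epsilon<v_2$ and $(\frac12-\epsilon)(\delta-2r)>q\delta$. With $l=\lfloor\epsilon n\rfloor$, define
\[
w=\zeta^{\lfloor vn\rfloor-l}\Big(\frac{1+\zeta}2\Big)^{2l},\qquad h=\cos(\lfloor vn\rfloor\theta)\cos^{2l}\frac\theta2 .
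\]
Then (i) holds for large $n$, and $h=\Re w$ on the unit circle.

\paragraph{Step 2: the trace.}
We find $\eta>0$ and, for all large $n$, a real cosine polynomial $\tau$ of degree at most $n$ such that
\begin{equation}\label{tau}
|\tau-h|\leqslant e^{-\eta n}\ \text{ for all real }\theta,\qquad|\tau|\leqslant e^{-q\delta n}\ \text{ on the band}.
\end{equation}

Let $\Omega(c)$ be a real polynomial with $n$ simple zeros at equally spaced quantiles of the above measure. With a suitable leading coefficient, $\frac1n\log|\Omega|-U\to0$ uniformly at positive distance from the support. For real $c,t$ we have $|\Omega(c)|\leqslant|\Omega(c+\ii t)|$. By continuity of $U$, it follows that $|\Omega|\leqslant e^{n(U+o(1))}$ uniformly on $[-1,1]$.

Since $\deg h<n$, partial fractions give $h/\Omega=\Phi_1+\Phi_2$. Here $\Phi_1$ has its poles in $[c_1,1]$, $\Phi_2$ has its poles in $[-1,c_2]$, and both vanish at infinity. We take $\tau=\Omega\Phi_1$.

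For small $t>0$, consider the following path in the $\theta$-plane:
\[
v_1\delta+t\ \longrightarrow\ v_1\delta+t+\ii t\ \longrightarrow\ r+\ii t\ \longrightarrow\ r+\ii\infty .
\]
Its image under the cosine, together with the conjugate image, is a curve $\mathcal C$ that separates the two intervals and stays at positive distance from them. It meets the real axis only at $c^*=\cos(v_1\delta+t)$, and does so transversally. On the path, with $y=\Im\theta$,
\[
|h|\leqslant e^{(v+\epsilon)ny}\cos^{2l}(r/2),\qquad U\geqslant v_2y-o_t(1),
\]
where $o_t(1)\to0$ as $t\to0$. Fixing $t$ and then $\eta$ small, we obtain for large $n$
\[
|h/\Omega|\leqslant e^{-2\eta n-\epsilon ny}\ \text{ on }\mathcal C,\qquad\cos^{2l}(r/2)\leqslant e^{-2\eta n}.
\]

Up to sign, the Cauchy integral of $h/\Omega$ over $\mathcal C$ equals $\Phi_1(c)$ for $c<c^*$ and $\Phi_2(c)$ for $c>c^*$. It is $O(n^3e^{-2\eta n})$ for $c\in[-1,1]$ with $|c-c^*|\geqslant n^{-3}$. Multiply by the bound on $|\Omega|$. This bounds $\tau$ for $c<c^*$, where also $|h|\leqslant e^{-2\eta n}$, and it bounds $h-\tau$ for $c>c^*$. Markov's inequality extends the bound on $\tau-h$ to the omitted interval, at the cost of a factor $2$. This proves \eqref{tau}.

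\paragraph{Step 3: a cutoff.}
Let $d=\lfloor n/2\rfloor-l$ and $\delta'=\delta-2r$. With $T_{2d}$ the Chebyshev polynomial, consider the Dolph--Chebyshev kernel and its average,
\[
\mathcal K(\theta)=T_{2d}\Big(\frac{\cos(\theta/2)}{\cos(\delta'/2)}\Big),\qquad S(\theta)=\frac{\int_{-2r}^{2r}\mathcal K(\theta-t)\,dt}{\int_{-\pi}^{\pi}\mathcal K(t)\,dt}.
\]
Both are cosine polynomials of degree at most $d$. We have $|\mathcal K|\leqslant1$ on $[\delta',\pi]$. On $[0,\delta']$ we have $\mathcal K=\cosh(d\,g(\theta))$, where $g$ is continuous, strictly decreasing and independent of $d$, with $g(0)\geqslant\delta'$. Hence the denominator is $e^{dg(0)+o(n)}$. After decreasing $\eta$, we get for large $n$
\begin{equation}\label{cutoff}
|S|\leqslant2,\qquad|S-1|\leqslant e^{-\eta n}\ \text{ for }|\theta|\leqslant r,\qquad|S|\leqslant e^{-q\delta n}\ \text{ on the band}.
\end{equation}

Now set $n=\lceil10\eta^{-1}\log\omega\rceil$, so that $e^{-\eta n}\leqslant\omega^{-10}$. Put $c_0=(\zeta_0+\zeta_0^{-1})/2$. Then $\zeta_0-1\asymp\omega^{-1/2}$ and $c_0-1\asymp\omega^{-1}$. Since $n^2(c_0-1)\to0$, Chebyshev's growth bound shows that a polynomial of degree at most $n$ is bounded at $c_0$ by twice its maximum modulus on $[\cos r,1]$. In particular, $S=1+O(\omega^{-10})$ at $c=c_0$.

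\paragraph{Step 4: the polynomial $\psi$.}
Let $\psi_0$ be the real polynomial of degree at most $n$ with $\Re\psi_0=\tau-h$ on the unit circle. Its coefficients are $O(\omega^{-10})$. Its value at $-1$ is the value of $\tau$ at $\theta=\pi$, so $|\psi_0(-1)|\leqslant e^{-q\delta n}$. Define
\[
\psi=\psi_0-\psi_0(-1)-(1+\zeta)\,\zeta^dS\,P(\zeta),
\]
where $P$ is the real affine function for which $\psi(1)=\psi(\zeta_0)=0$. The coefficients of $P$ are $O(n\omega^{-19/2})$. So $\psi$ is a polynomial of degree at most $n$ that vanishes at $\pm1$ and $\zeta_0$, and it is $O(\omega^{-9})$ on the circle. The first bound in (iii) follows from \eqref{tau} and \eqref{cutoff}.

\paragraph{Step 5: the polynomial $\chi$.}
Regard $Q_0=|w+\psi|^2-S^2|w|^2$ as a polynomial in $c$. It has degree at most $n$, it is $O(\omega^{-9})$ on $[-1,1]$, and it vanishes at $c=-1$. Choose a real affine function $P_1(c)$ such that
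\[
Q_1=Q_0-S^2(1+c)P_1
\]
also vanishes at $1$ and $c_0$. Then $P_1$ and $Q_1$ are $O(\omega^{-8})$ on $[-1,1]$. Put
\[
\Lambda=(1-c^2)(c_0-c),\qquad Q=Q_1+\omega^{-6}S^2\Lambda,
\]
so that
\begin{equation}\label{Q}
|w+\psi|^2-Q=S^2\big(|w|^2+(1+c)P_1-\omega^{-6}\Lambda\big).
\end{equation}

We claim that $Q\geqslant0$ on $[-1,1]$ for large $\omega$. On $[\cos r,1]$, Markov's inequality gives $|Q_1|=O(n^2\omega^{-8})(1-c)$, while $\omega^{-6}S^2\Lambda$ is at least a constant times $\omega^{-7}(1-c)$. On $[-1,\cos r]$, the first two terms in the bracket of \eqref{Q} are $O(\omega^{-8})(1+c)$, while $\Lambda$ is at least a constant times $1+c$. So the bracket is nonpositive there, and the claim follows.

Thus $Q/\Lambda$ is a polynomial of degree at most $n-3$ that is nonnegative on $[-1,1]$. By the Fej\'er--Riesz theorem, it equals $|\chi_1(\zeta)|^2$ on the circle, for a real polynomial $\chi_1$ of degree at most $n-3$. Set
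\[
\chi=(8\zeta_0)^{-1/2}(\zeta^2-1)(\zeta-\zeta_0)\,\chi_1 .
\]
Then $|\chi|^2=Q=O(\omega^{-6})$ on the circle, which completes (ii). On the band, the bracket in \eqref{Q} has modulus at most $1$. Hence the second bound in (iii) follows from \eqref{cutoff}. \qed

\end{document}
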